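# Pessimistic Rates: A Sharp Converse to Optimistic Rates in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic rate of Zhou, Koehler, Sutherland and Srebro (2021) turns any function that dominates a certain Gaussian process into a generalization bound with leading constant one. We ask whether this domination is also necessary. We show that whenever it fails, some predictor overfits by an explicit amount, which we call the pessimistic rate. The bound holds in finite samples, in any dimension, and without convexity. It is sharp: among classes with a given risk and Gaussian width, those with orthogonal errors overfit the least, up to lower-order terms. In the low-complexity regime, no class therefore admits a bound that improves on the optimistic rate by more than a factor of $\sqrt2$. These results follow from a converse to Gordon's escape theorem: the Gaussian image of any set of unit vectors of width $W$ comes within $\tilde O(\sqrt W)$ of any given set of Gaussian measure $e^{-W^2/2}$. We also derive sharp bounds for restricted singular values, for the worst interpolator in a convex class, and for general losses.

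## 1 Introduction

A uniform convergence bound says that a class of small complexity cannot overfit. In applications it is often read in the other direction too, as saying that a class of large complexity will overfit. This second reading needs its own proof. In high dimensions, where a constant factor can decide whether an estimator is consistent, that proof must also keep track of constants.

For linear regression with Gaussian data, the first direction is well understood. Sharpening Srebro et al. (2010) and extending Koehler et al. (2021), Zhou et al. (2021) prove that $\sqrt{L}\le\sqrt{\hat L}+W/\sqrt n$ up to lower-order terms. Here $L$ and $\hat L$ are the population and training errors, and $W$ is the Gaussian width of the class. They also show that a localized form of this bound is attained by the empirical risk minimizer of a convex class.

However, the bound is a statement about every predictor in every class, and the known converses cover much less. The convex Gaussian minmax theorem gives exact answers for convex programs (Thrampoulidis et al. 2015; Han 2023), and Gordon's escape theorem is sharp for convex cones (Stojnic 2013; Amelunxen et al. 2014). But the predictors with a prescribed risk form a nonconvex set, even inside a convex class. Zhou et al. (2020) analyze the worst interpolator in a Euclidean ball by strong duality, and Montanari and Zhou (2022) treat the full sphere by the second moment method. Both arguments use the particular geometry. For general classes, the closest result we know is a noise stability inequality of Neeman (2014). It would yield a converse if all pairs of error vectors were nonnegatively correlated, which already fails for a ball around the true parameter.

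In this paper, we ask how much overfitting is *forced* by Gaussian width, with no assumption on the class, and we determine the answer up to lower-order terms. Every class overfits at least as much as a class of the same width whose members have orthogonal errors. The main technical step removes the sign condition from Neeman's inequality at a lower-order cost. For this we construct a smooth approximation of the maximum in which negatively correlated coordinates interact only weakly.

## 2 Problem Setting

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$, and $a_\pm=\max(\pm a,0)$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma_n$, and $\Phi$ is the standard normal distribution function. The vectors $g\in\mathbb R^d$ and $G\in\mathbb R^n$ and the matrix $Z\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries. The letter $C$ denotes absolute constants, and always $\delta\in(0,1/2)$. Error terms are expressed through
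$$e(b)=\sqrt{(b+2)\log^3(b+2)},\qquad b\ge0 .$$

**Data model.** We observe
$$Y=Xw^*+\xi,\qquad X=Z\Sigma^{1/2},\qquad \xi\sim N(0,\sigma^2I_n),\tag{1}$$
where $\sigma\ge0$ and $\xi$ is independent of $X$. With $r(w)=\|w-w^*\|_\Sigma$, the training and population errors are
$$\hat L(w)=\tfrac1n|Y-Xw|^2,\qquad L(w)=\sigma^2+r(w)^2 .$$

**Gaussian width.** For a nonempty bounded set $T\subset\mathbb R^d$, let $W(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$. For a set $S$ of predictors, let $W_\Sigma(S)=W(\Sigma^{1/2}(S-w^*))$.

## 3 Pessimistic Rates Theory

Consider the following condition on a complexity functional $F:\mathbb R^d\to[0,\infty]$:
$$\Pr_{x\sim N(0,\Sigma)}\big(\langle w-w^*,x\rangle\le F(w)\text{ for all }w\big)\ge1-\delta.\tag{2}$$
Theorem 1 of Zhou et al. (2021) assumes (2), continuity of $F$, and $n\ge196\log(12/\delta)$. It concludes that with probability at least $1-4\delta$, every $w$ satisfies
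$$L(w)\le\Big(1+14\sqrt{\log(12/\delta)/n}\Big)\Big(\sqrt{\hat L(w)}+F(w)/\sqrt n\Big)^2 .$$
Ignoring the first factor, this says that $\sqrt{\hat L(w)}\ge\psi_{\rm opt}(r(w),F(w)/\sqrt n)$, where
$$\psi_{\rm opt}(r,\omega)=\big(\sqrt{\sigma^2+r^2}-\omega\big)_+ .$$

### 3.1 Main Bound

The converse involves a different function. For $r>0$ and $\omega\ge0$, let $v\in(0,1]$ be the unique solution of the first equation below, and define $\psi_{\rm pes}$ by the second:
$$\sigma^2(1-v)^2+r^2(v-1-\log v)=\omega^2,\qquad \psi_{\rm pes}(r,\omega)=\sqrt{\sigma^2v^2+r^2v}.\tag{3}$$
Our error term is
$$\varepsilon_\delta(r,F)=\frac{C}{\sqrt n}\Big(r\,e(F/r)+\sqrt{(\sigma^2+r^2)\log(1/\delta)}\Big).$$

**Theorem 1.** *Under the model (1), let $F:\mathbb R^d\to[0,\infty]$ be any function for which (2) fails. Then with probability at least $1-\delta$, there is a predictor $w$ with $r(w)>0$ and $F(w)<\infty$ such that*
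$$\sqrt{\hat L(w)}\le\psi_{\rm pes}\Big(r(w),\frac{F(w)}{\sqrt n}\Big)+\varepsilon_\delta\big(r(w),F(w)\big).\tag{4}$$

Thus any generalization bound that rules out (4), however it was proved, implies the hypothesis (2) of the optimistic rate. The error term involves neither $d$ nor the spectrum of $\Sigma$. For fixed $\delta$, it is negligible compared with $F/\sqrt n$ as soon as $F\gg\sqrt L$. When $r$ and $\sigma$ are also fixed and $F\asymp\sqrt n$, it is $O(n^{-1/4}\log^{3/2}n)$.

The two rates compare as follows.

**Lemma 1.** *Let $L=\sigma^2+r^2$ and $c_*=\sqrt{(L+\sigma^2)/(2L)}\in[1/\sqrt2,1]$. The function $\psi_{\rm pes}(r,\cdot)$ is decreasing and $1$-Lipschitz, and*
$$\psi_{\rm opt}(r,\omega)\le\psi_{\rm pes}(r,\omega)\le\sqrt L\,\exp\big(-c_*\omega/\sqrt L\big).$$
*Moreover, $\psi_{\rm pes}(r,\omega)=\sqrt L-(c_*+o(1))\,\omega$ as $\omega/\sqrt L\to0$.*

All proofs for this section are in Appendix B.

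### 3.2 Gaussian Width Bound and Its Optimality

To see that $\psi_{\rm pes}$ is the right function, we look at one level of risk at a time.

**Theorem 2.** *Let $S$ be a nonempty set of predictors, all with $r(w)=r>0$. Write $L=\sigma^2+r^2$ and $W=W_\Sigma(S)$.*

*(a) With probability at least $1-\delta$,*
$$\inf_{w\in S}\sqrt{\hat L(w)}\le\psi_{\rm pes}(r,W/\sqrt n)+\varepsilon_\delta(r,W).$$

*(b) If the vectors $\Sigma^{1/2}(w-w^*)$, $w\in S$, are pairwise orthogonal, then with probability at least $1-\delta$,*
$$\min_{w\in S}\sqrt{\hat L(w)}\ge\psi_{\rm pes}(r,W/\sqrt n)-C\sqrt{L\log(1/\delta)/n}.$$

For example, suppose that $\sqrt L\ll W\ll\sqrt{nL}$, and consider the best constant $c$ in a bound $\sqrt L\le\sqrt{\hat L}+cW/\sqrt n$ on $S$. The optimistic rate gives $c\le1+o(1)$. Theorem 2 and Lemma 1 give
$$c\ge\sqrt{\frac{L+\sigma^2}{2L}}-o(1)\ge\frac1{\sqrt2}-o(1)$$
for every class, and orthogonal classes attain the first bound.

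There is an elementary way to overfit, which is to choose the predictor most correlated with the noise. For $\omega=W/\sqrt n\le\sigma$, it gives training error about $(\sigma-\omega)^2+r^2$. This never goes below $r^2$ and says nothing when $\sigma=0$. Theorem 2 shows that a wide class must also conceal part of its own estimation error.

**Remark 1 (Local Gaussian width).** For a convex class $\mathcal K\ni w^*$, Zhou et al. (2021) use the width of $\mathcal K_r=\{w\in\mathcal K:r(w)\le r\}$. Suppose that $r$ is fixed and $W_\Sigma(\mathcal K_{2r})-W_\Sigma(\mathcal K_r)\to\infty$. By concentration, with probability tending to one some point of $\mathcal K_{2r}$ has a larger value of $\langle w-w^*,x\rangle$ than all of $\mathcal K_r$. Moving toward that point shows that the supremum over $\mathcal K_r$ equals the supremum over the shell $S=\{w\in\mathcal K:r(w)=r\}$. The two widths therefore differ by $O(r)$, and Theorem 2 is a converse to the localized bound.

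### 3.3 General Principle: Half-Spaces Are the Hardest Targets

Given the noise, a predictor has small training error exactly when a certain Gaussian vector lands in a ball. The following theorem allows any target in place of the ball.

**Theorem 3.** *(a) Let $T\subset\mathbb R^d$ be a nonempty set of unit vectors, and let $B\subset\mathbb R^n$ be a Borel set with $\gamma_n(B)\ge\Phi(-b)$. Then*
$$\mathbb E\inf_{u\in T}\operatorname{dist}(Zu,B)\le\big(b-W(T)\big)_++C\,e(W(T)).$$

*(b) Let $(u_i)_{i\in I}$ be unit vectors, let $b_i\ge0$, and let $B_i\subset\mathbb R^n$ be Borel sets with $\gamma_n(B_i)\ge\Phi(-b_i)$. Suppose that*
$$\Pr\big(\langle g,u_i\rangle>b_i\text{ for some }i\big)>\delta .$$
*Then with probability at least $1-\delta$, some $i$ satisfies*
$$\operatorname{dist}(Zu_i,B_i)\le C\big(e(b_i)+\sqrt{\log(1/\delta)}\big).$$

For the half-space $B=\{z:z_1\ge b\}$, the left side of (a) is $\mathbb E(b-\sup_T\langle g,u\rangle)_+\ge(b-W(T))_+$. The leading term is therefore optimal for every $T$.

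When all $\langle u_i,u_j\rangle\ge0$, Neeman (2014), extending Borell (1985), proves the exact inequality
$$\Pr(Zu_i\in B_i\text{ for some }i)\ge\Pr(\langle g,u_i\rangle>b_i\text{ for some }i)$$
for finite families. It fails without the sign condition, as one sees from the pair $u,-u$ and a small symmetric target. Nor can we pass to a subset that satisfies the condition. Such a subset generates a cone contained in its dual, so its width is at most $\sqrt{d/2}$, while the sphere has width about $\sqrt d$.

*Proof sketch of Theorem 3.* Following Mossel and Neeman (2015) and Neeman (2014), we smooth each target with the Ornstein–Uhlenbeck semigroup $P_t$. We then track a smooth maximum $\mathcal M$ of the variables $\Phi^{-1}(P_t1_{B_i})(Zu_i)+\langle g,u_i\rangle$. At $t=\infty$ these describe the half-space problem, and for small $t$ they detect whether $Zu_i$ is close to $B_i$.

In the derivative with respect to $t$, pairs with $\langle u_i,u_j\rangle\ge0$ have a favorable sign. The remaining pairs cost a multiple of $\sum_{i\ne j}|\partial_{ij}\mathcal M|\,\langle u_i,u_j\rangle_-$. Lemma 2 in the appendix constructs $\mathcal M$ so that this sum and the approximation error are both $O(\sqrt{W\log W})$. ∎

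## 4 Applications

The proofs for this section are in Appendix C.

### 4.1 Restricted Singular Values

The noiseless case gives a converse to the escape theorem of Gordon (1988), which is the first inequality below.

**Corollary 1.** *Let $T$ be a nonempty set of unit vectors, let $W=W(T)$, and let $v\in(0,1]$ solve $v-1-\log v=W^2/n$. Then*
$$\sqrt n-W-1\le\mathbb E\inf_{u\in T}|Zu|\le\sqrt{nv}+C\,e(W).$$

To leading order, spheres in dimension $d<n$ attain the lower bound, and orthonormal sets attain the upper bound by Theorem 2(b). When $1\ll W\ll\sqrt n$, the contraction $\sqrt n-\inf_T|Zu|$ lies between $(1/\sqrt2-o(1))W$ and $(1+o(1))W$. In this regime, the embedding dimension that Gordon's theorem prescribes for a Gaussian projection is at most $2+o(1)$ times the necessary one, for every set.

### 4.2 The Worst Interpolator in a Convex Class

Width alone cannot force exact interpolation, since a finite class can have any width. In a convex class, the remaining residual can be removed at little cost.

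**Corollary 2.** *Fix $\sigma\ge0$ and $r>0$, and put $L=\sigma^2+r^2$. Consider a sequence of convex classes whose shells $S_n$ at radius $r$ satisfy $W_\Sigma(S_n)/\sqrt n\to\omega\in(\sqrt L,\infty)$. With probability tending to one, the class contains a predictor with $\hat L(w)=0$ and*
$$r(w)\ge r\left(1-\frac{2\psi_{\rm pes}(r,\omega)}{\omega-\sqrt L}\right)-o(1).$$
*For $\sigma=0$, $r=1$ and $\omega\ge2$, this gives $r(w)\ge1-4e^{-\omega^2/2}/\omega-o(1)$. Apart from the value of the constant $4$, this cannot be improved.*

The noiseless case is a lower bound on the radius of a random section of a convex body. Such radii have been studied up to constant factors by Giannopoulos et al. (2005) and recently by Guédon et al. (2026). Corollary 2 determines how closely a random section must approach a shell of given width.

### 4.3 General Losses and Misspecified Labels

Let $\eta_1,\eta_2,\dots$ be i.i.d. and independent of $Z$, and consider
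$$\hat L_f(u)=\frac1n\sum_{i=1}^nf\big((Zu)_i,\eta_i\big).$$
This form arises whenever the label depends on the features through finitely many linear functionals, as in Zhou et al. (2022). Split each prediction into its conditional mean given those functionals and an independent Gaussian remainder. Among predictors with the same conditional mean and the same remainder variance, the training loss is $\hat L_f$, with $\eta_i$ recording the label and the conditional mean.

We assume that $f\ge0$ is measurable, that $\mathbb Ef(G_1,\eta)<\infty$, and that $\sqrt{1+f(\cdot,\eta)}$ is Lipschitz uniformly in $\eta$. The Lipschitz condition holds for the square loss and for all nonnegative Lipschitz losses, convex or not.

**Theorem 4.** *Let $T_n$ be sets of unit vectors with $W(T_n)/\sqrt n\to\kappa\in(0,\infty)$. Then*
$$\inf_{u\in T_n}\hat L_f(u)\le\sup_{\lambda>0}\left\{-\frac1\lambda\,\mathbb E_\eta\log\mathbb E_{G_1}e^{-\lambda f(G_1,\eta)}-\frac{\kappa^2}{2\lambda}\right\}+o_P(1).\tag{5}$$
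*Equality holds when the sets $T_n$ are orthonormal.*

The bound of Zhou et al. (2022), which goes in the opposite direction, has the same shape. In place of the first term it has the expected Moreau envelope $\mathbb E\min_s\{f(s,\eta)+(s-G_1)^2/(2\lambda)\}$. Their expression is the dual of minimizing the loss over a Wasserstein ball of radius $\kappa$, while (5) is the dual of minimizing it over a relative entropy ball of radius $\kappa^2/2$. The gap between optimistic and pessimistic rates is thus the slack in the transportation inequality of Talagrand (1996).

**Example (Fitting random labels).** Let $y_i\in\{\pm1\}$ be independent of $Z$, and suppose that $\kappa^2>2\log2$. For small fixed $s>0$, the set $B=\{z:y_iz_i\ge s\text{ for all }i\}$ has measure $\Phi(-s)^n\ge\Phi(-W(T_n))$ for large $n$. Each misclassified point contributes at least $s^2$ to $\operatorname{dist}(Zu,B)^2$. By Theorem 3(a), some $u\in T_n$ makes only $O_P(\sqrt n\log^3n)$ mistakes. A union bound shows that $2\log2$ cannot be lowered for orthonormal sets.

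## 5 Discussion

At each level of risk, the width of a class confines its smallest root training error to the interval $[\psi_{\rm opt},\psi_{\rm pes}]$, up to lower-order terms. The lower end is the optimistic rate. The upper end is the pessimistic rate, and it is exact for orthogonal classes.

Several questions remain open. We do not know whether the error $e(W)$ in Theorem 3 can be replaced by a constant. We also do not know whether every measurable target of measure $e^{-(1-\epsilon)W^2/2}$ is hit exactly, with high probability, when $W$ is large. Finally, our argument uses Gaussian features throughout, and it gives no efficient way to find the predictor that overfits.

## A Preliminaries

We use the following standard facts; see, for example, Ledoux and Talagrand (1991).

**Concentration.** If $f$ is $K$-Lipschitz, then $\log\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le\lambda^2K^2/2$. In particular, $\operatorname{Var}f(g)\le K^2$, and each tail at distance $t$ from the mean is at most $e^{-t^2/(2K^2)}$.

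**Isoperimetry.** If $\gamma_n(B)\ge\Phi(a)$, then $\Pr(\operatorname{dist}(G,B)\le s)\ge\Phi(a+s)$ for all $s\ge0$. Consequently,
$$\mathbb E\operatorname{dist}(G,B)\le\mathbb E(G_1-a)_+\le a_-+1.\tag{6}$$

**Sudakov's inequality.** A $\frac12$-separated subset of $T$ has at most $\exp(CW(T)^2)$ points.

**Gordon's inequality.** For a set $T$ of unit vectors,
$$\mathbb E\inf_{u\in T}|Zu|\ge\mathbb E|G|-W(T),\qquad \mathbb E\inf_{|a|=1}\sup_{u\in T}\langle a,Zu\rangle\ge W(T)-\sqrt n.\tag{7}$$

We also use that $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$, and that $N$ orthonormal vectors have width $\sqrt{2\log N}+O(1)$.

## B Proofs for Section 3

### B.1 A Smooth Maximum with Few Negative Interactions

Fix a finite family $(u_i)_{i\in I}$ of unit vectors, with repetitions allowed, and a number $\bar W\ge2$ that is at least its width. Write $R_{ij}=\langle u_i,u_j\rangle$, and let $U$ be the matrix with rows $u_i$.

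**Lemma 2.** *There are a number $D$ with $\sqrt{\bar W}\le D\le C\sqrt{\bar W\log\bar W}$ and a smooth convex function $\mathcal M:\mathbb R^I\to\mathbb R$ with bounded Hessian such that, for every $y$:*

1. *$\nabla\mathcal M(y)$ is a probability vector, and $\partial_{ij}\mathcal M(y)\le0$ for $i\ne j$;*
2. *$\max_iy_i\le\mathcal M(y)\le\max_iy_i+D$;*
3. *$\sum_{i\ne j}|\partial_{ij}\mathcal M(y)|\,(R_{ij})_-\le D$.*

The lemma is a quantitative substitute for Talagrand's positivity principle (see Panchenko 2007), which uses the Ghirlanda–Guerra identities to make negative overlaps rare. Our construction instead uses Parisi's recursion (see Guerra 2003) with a slowly varying parameter, together with the associated martingale (Auffinger and Chen 2015). The idea of bounding covariances by the increments of a martingale of barycenters comes from stochastic localization (Eldan 2020).

*Proof.* **Step 1: construction.** Set
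$$a=\sqrt{\bar W\log\bar W},\qquad\beta=\bar W^2/a,\qquad\tau=a/\bar W .$$
Then $a\ge1$ and $2\le\beta\le\bar W^2$. Using a maximal $\frac12$-separated subset, partition $I$ into at most $\exp(C\bar W^2)$ cells of diameter at most $1$. Within a cell, $R_{ij}\ge\frac12$.

Choose $\beta'\ge\max(\beta,\log|I|)$ and an integer $k\ge\max(\beta^2\tau^2,\beta\log\beta)$. Put $\alpha=\tau^2/k$ and $\lambda_\ell=\beta^{\ell/k}$. Define
$$\mathcal M_k(y)=\frac1\beta\log\sum_{\text{cells }Q}\Big(\sum_{i\in Q}e^{\beta'y_i}\Big)^{\beta/\beta'},$$
$$\mathcal M_\ell(y)=\frac1{\lambda_\ell}\log\mathbb E\exp\big(\lambda_\ell\,\mathcal M_{\ell+1}(y+\sqrt\alpha\,Ug)\big),\qquad 0\le\ell<k,$$
and take $\mathcal M=\mathcal M_0$.

**Step 2: approximation.** We have $\max y\le\mathcal M_k(y)\le\max y+1+C\bar W^2/\beta$. The lower bound passes to each $\mathcal M_\ell$ by Jensen's inequality. Since $\lambda_\ell\le\beta$, Jensen's inequality and concentration give
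$$\mathcal M(y)\le\frac1\beta\log\mathbb Ee^{\beta\mathcal M_k(y+\tau Ug)}\le\max y+1+\frac{C\bar W^2}\beta+\tau\bar W+\frac{\beta\tau^2}2\le\max y+Ca .$$

**Step 3: the Hessian.** Define a Markov chain by $y^0=y$ and $y^{\ell+1}=y^\ell+\sqrt\alpha\,Ug^\ell$. Given $y^\ell$, the vector $g^\ell$ has density
$$\exp\big(\lambda_\ell[\mathcal M_{\ell+1}(y^\ell+\sqrt\alpha\,Ug)-\mathcal M_\ell(y^\ell)]\big)$$
with respect to $\gamma_d$. Write $\mathbb E_\ell$ and $\operatorname{Cov}_\ell$ for conditioning on $y^\ell$. Put $p^\ell=\nabla\mathcal M_\ell(y^\ell)$ and $H^\ell=\nabla^2\mathcal M_\ell(y^\ell)$. Differentiating the recursion gives
$$p^\ell=\mathbb E_\ell\,p^{\ell+1},\qquad H^\ell=\mathbb E_\ell H^{\ell+1}+\lambda_\ell\operatorname{Cov}_\ell(p^{\ell+1}).\tag{8}$$
Thus each $p^\ell$ is a probability vector, and each $H^\ell$ is bounded and has zero row sums.

For $i\ne j$, let $J^\ell_{ij}=-H^\ell_{ij}-\lambda_\ell p^\ell_ip^\ell_j$. Direct differentiation shows that $J^k_{ij}=(\beta'-\beta)p^k_ip^k_j/p^k(Q)$ if $i$ and $j$ lie in the same cell $Q$, and $J^k_{ij}=0$ otherwise. By (8),
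$$J^\ell_{ij}=\mathbb E_\ell\big[J^{\ell+1}_{ij}+(\lambda_{\ell+1}-\lambda_\ell)\,p^{\ell+1}_ip^{\ell+1}_j\big].\tag{9}$$
Hence $-H^\ell_{ij}\ge\lambda_\ell p^\ell_ip^\ell_j$ for all $\ell$. Together with the zero row sums, this proves convexity and property 1.

Let $N_\ell=\sum_{i,j}p^\ell_ip^\ell_j(R_{ij})_-\le1$. Since $\lambda_0=1$ and $J^k_{ij}(R_{ij})_-=0$, iterating (9) gives
$$\sum_{i\ne j}|H^0_{ij}|(R_{ij})_-=N_0+\sum_{\ell=1}^k(\lambda_\ell-\lambda_{\ell-1})\,\mathbb EN_\ell.\tag{10}$$

**Step 4: negative overlaps require covariance.** Let $m_\ell$ and $V_\ell$ be the mean and covariance of $u_i$ under $i\sim p^\ell$. We claim that
$$N_\ell\le\|V_\ell\|_{\rm HS}.\tag{11}$$
Write two independent samples as $m_\ell+z$ and $m_\ell+z'$, and write $m_\ell=|m_\ell|\theta$ with $|\theta|=1$. Minimizing over $|m_\ell|$ gives
$$\langle m_\ell+z,m_\ell+z'\rangle\ge\langle z,z'\rangle-\tfrac14\langle\theta,z+z'\rangle^2 .$$
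The variable $\langle z,z'\rangle$ is centered with second moment $\|V_\ell\|_{\rm HS}^2$, so its negative part has mean at most $\frac12\|V_\ell\|_{\rm HS}$. The subtracted term has mean $\frac12\langle\theta,V_\ell\theta\rangle\le\frac12\|V_\ell\|_{\rm HS}$. This proves (11).

**Step 5: covariance moves the barycenter.** For $\ell<k$, Step 3 gives
$$A_\ell:=U^\top H^\ell U=\frac12\sum_{i\ne j}(-H^\ell_{ij})(u_i-u_j)(u_i-u_j)^\top\succeq\lambda_\ell V_\ell .$$
Gaussian integration by parts against the density of $g^\ell$, combined with (8), yields
$$\mathbb E_\ell\,g^\ell=\lambda_\ell\sqrt\alpha\,m_\ell,\qquad\operatorname{Cov}_\ell(g^\ell,m_{\ell+1})=\sqrt\alpha A_\ell,\qquad\operatorname{Cov}_\ell(g^\ell)=I_d+\alpha\lambda_\ell A_\ell .$$
The joint covariance of $(g^\ell,m_{\ell+1})$ is positive semidefinite. Taking a Schur complement,
$$\operatorname{Cov}_\ell(m_{\ell+1})\succeq\alpha A_\ell^2(I_d+\alpha\lambda_\ell A_\ell)^{-1}.$$
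The function $s\mapsto s^2/(1+\alpha\lambda_\ell s)$ is increasing on $[0,\infty)$, and the ordered eigenvalues of $A_\ell$ dominate those of $\lambda_\ell V_\ell$. Since $V_\ell\preceq I_d$ and $\alpha\lambda_\ell^2\le1$, we obtain
$$\operatorname{Tr}\operatorname{Cov}_\ell(m_{\ell+1})\ge\tfrac12\alpha\lambda_\ell^2\|V_\ell\|_{\rm HS}^2 .$$
The sequence $(m_\ell)$ is a martingale in the unit ball. Summing over $\ell$ and using (11),
$$\sum_{\ell<k}\lambda_\ell^2\,\mathbb EN_\ell^2\le2/\alpha .$$

Finally, $\lambda_\ell-\lambda_{\ell-1}\le\lambda_\ell(\log\beta)/k$. In (10), both $N_0$ and the term $\ell=k$ are at most $1$. Applying Cauchy–Schwarz to the other terms bounds (10) by
$$2+\frac{\log\beta}k\sqrt{\frac{2k}\alpha}=2+\frac{\sqrt2\log\beta}\tau\le2+2\sqrt2\,a .$$
The lemma follows with $D=Ca$. ∎

### B.2 Proof of Theorem 3

**Proposition 1.** *In the setting of Section B.1, let $b_i\in\mathbb R$, and let $B_i$ be Borel sets with $\gamma_n(B_i)\ge\Phi(-b_i)$. Then*
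$$\mathbb E\min_i\operatorname{dist}(Zu_i,B_i)\le\Big(\mathbb E\min_i\,[b_i-\langle g,u_i\rangle]\Big)_++C\sqrt{\bar W\log^3\bar W}.$$

*Proof.* Take $\mathcal M$ and $D$ from Lemma 2.

**Step 1: reduction.** Let $s=(4D\log\bar W+\mathbb E\min_i[b_i-\langle g,u_i\rangle])_+$. By isoperimetry, the closed $s$-neighborhood of $B_i$ contains a Borel set of measure exactly $\Phi(s-b_i)$. Replacing $B_i$ by this set and $b_i$ by $b_i-s$ costs at most $s$ in distance. It therefore suffices to assume
$$\gamma_n(B_i)=\Phi(-b_i),\qquad\mathbb E\max_i\,[\langle g,u_i\rangle-b_i]\ge4D\log\bar W,\tag{12}$$
and to bound the expected minimum distance by $\sqrt{\bar W}+2$.

**Step 2: smoothing.** Let $P_tf(z)=\mathbb Ef(e^{-t}z+\sqrt{1-e^{-2t}}\,G)$, with generator $\mathcal A=\Delta-\langle z,\nabla\rangle$. For $t>0$, put
$$h_i(t,z)=\Phi^{-1}(P_t1_{B_i}(z)),\qquad c_t=(e^{2t}-1)^{-1/2}.$$
Then
$$\partial_th_i=\mathcal Ah_i-h_i|\nabla h_i|^2,\qquad|\nabla h_i|\le c_t.\tag{13}$$
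The equation follows from the chain rule. The gradient bound is due to Bakry and Ledoux (1996), and we recall its proof. The derivative of $P_t1_{B_i}$ in a unit direction $\theta$ is $c_t\mathbb E[1_E\langle G,\theta\rangle]$ for an event $E$ of probability $\Phi(h_i)$. This is largest when $E$ is a half-space, where it equals $c_t\Phi'(h_i)$.

Similarly, the second derivative is $c_t^2\mathbb E[1_E(\langle G,\theta\rangle^2-1)]$. Passing to the less likely of $E$ and $E^c$ bounds its absolute value by $Cc_t^2(1+h_i^2)\Phi(-|h_i|)$. Hence $\nabla^2h_i$ and $\partial_th_i$ grow at most polynomially in $z$, locally uniformly in $t$. This justifies the differentiation and integrations by parts below.

**Step 3: interpolation.** Define
$$\zeta_i=h_i(t,Zu_i)+\langle g,u_i\rangle,\qquad\Psi(t)=\mathbb E\,\mathcal M(\zeta).$$
As $t\to\infty$ we have $h_i\to-b_i$, so $\Psi(\infty)\ge4D\log\bar W$ by (12) and dominated convergence.

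Write $q_i=\nabla h_i(t,Zu_i)$, $p=\nabla\mathcal M(\zeta)$ and $H=\nabla^2\mathcal M(\zeta)$. Because $|u_i|=1$, the Ornstein–Uhlenbeck generator in the matrix $Z$ sends $h_i(t,Zu_i)$ to $(\mathcal Ah_i)(t,Zu_i)$. Integrating by parts in $Z$ and in $g$, respectively,
$$\mathbb E[p_i\,\mathcal Ah_i]=-\mathbb E\sum_jH_{ij}R_{ij}\langle q_i,q_j\rangle,\qquad\mathbb E\big[p_i|q_i|^2\langle g,u_i\rangle\big]=\mathbb E\sum_jH_{ij}R_{ij}|q_i|^2 .$$
Substitute $h_i=\zeta_i-\langle g,u_i\rangle$ in the last term of the equation in (13), and symmetrize in $i$ and $j$. This gives
$$\Psi'(t)=\frac12\,\mathbb E\sum_{i\ne j}H_{ij}R_{ij}|q_i-q_j|^2-\mathbb E\sum_ip_i|q_i|^2\zeta_i.\tag{14}$$
By properties 1 and 3 of Lemma 2, the first term is at most $2Dc_t^2$.

For the second term, let $\zeta^*=\max_i\zeta_i$. Convexity and property 2 give $\langle p,\zeta\rangle\ge\mathcal M(\zeta)-\mathcal M(0)\ge\zeta^*-D$. Therefore
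$$-\sum_ip_i|q_i|^2\zeta_i\le c_t^2\sum_ip_i\big[(\zeta^*-\zeta_i)+(\zeta^*)_-\big]\le c_t^2\big[D+(\zeta^*)_-\big].$$

Define $t_0$ by $1-e^{-2t_0}=1/\bar W$. For $t\ge t_0$ we have $1+c_t^2\le\bar W$, so $\zeta^*$ is $\sqrt{\bar W}$-Lipschitz in $(Z,g)$. If also $\Psi(t)\ge D$, then $\mathbb E\zeta^*\ge0$, and so $\mathbb E(\zeta^*)_-\le\sqrt{\bar W}\le D$. We have shown that
$$\Psi'(t)\le4Dc_t^2\qquad\text{whenever }t\ge t_0\text{ and }\Psi(t)\ge D .$$
Moreover, $\int_{t_0}^\infty c_t^2\,dt=\frac12\log\bar W$. If $\Psi$ took the value $D$ on $[t_0,\infty)$, then at the last such time we would have
$$D\ge\Psi(\infty)-2D\log\bar W\ge2D\log2>D,$$
a contradiction. Hence $\Psi(t_0)>D$, and $\mathbb E\zeta^*\ge0$ at time $t_0$.

**Step 4: reaching the target.** Let $h^*=\max_ih_i(t_0,Zu_i)$, attained at an index $i^*=i^*(Z)$. Step 3 gives $\mathbb Eh^*\ge-\bar W$. By concentration, $\mathbb E(h^*)_-\le\bar W+\sqrt{\bar W}$.

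Let $\tilde Z$ be an independent copy of $Z$. The matrix $Z'=e^{-t_0}Z+\bar W^{-1/2}\tilde Z$ is again standard Gaussian. Conditionally on $Z$, the event $Z'u_{i^*}\in B_{i^*}$ has probability $\Phi(h^*)$. Applying (6) to the standard Gaussian vector $\tilde Zu_{i^*}$,
$$\mathbb E\operatorname{dist}(Z'u_{i^*},B_{i^*})\le\bar W^{-1/2}\big(\mathbb E(h^*)_-+1\big)\le\sqrt{\bar W}+2 .$$
This is the bound required in Step 1. ∎

*Proof of Theorem 3.* For (a), apply Proposition 1 with $\bar W=W(T)+2$ to finite subsets of $T$ whose widths tend to $W(T)$.

For (b), the event in the hypothesis is a union of open half-spaces, so it equals a countable subunion. Its probability strictly exceeds $\delta$, so we may assume that $I$ is finite. Let $I_j=\{i:2^j\le b_i+2<2^{j+1}\}$ for $j\ge1$. For some $j$, the union over $I_j$ has probability greater than $2^{-j}\delta$. Concentration then gives
$$\mathbb E\min_{i\in I_j}\,[b_i-\langle g,u_i\rangle]\le\sqrt{2\log(2^j/\delta)}.\tag{15}$$

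Adding one unit vector to a nonempty family of unit vectors raises its width by at most $2/\sqrt{2\pi}<1$. So if the width of $I_j$ exceeds $2^{j+1}$, we can pass to a subfamily with width in $[2^{j+1},2^{j+1}+1]$. For that subfamily the left side of (15) is negative, so (15) still holds.

In either case, Proposition 1 applies with $\bar W=2^{j+1}+1$, which is at most $3(b_i+2)$ for every $i\in I_j$. The minimum distance is $1$-Lipschitz in $Z$. With probability at least $1-\delta$, it is therefore at most
$$\sqrt{2\log(2^j/\delta)}+C\sqrt{\bar W\log^3\bar W}+\sqrt{2\log(1/\delta)} .$$
This is at most $C(e(b_i)+\sqrt{\log(1/\delta)})$ for every $i\in I_j$. ∎

### B.3 Proofs of Lemma 1 and Theorems 1 and 2

For $v\in(0,1]$ we have
$$\tfrac12(1-v)^2\le v-1-\log v\le(1-v)^2/v.\tag{16}$$

*Proof of Lemma 1.* Write $\psi=\psi_{\rm pes}(r,\omega)$, which equals $\sqrt L$ at $\omega=0$. For $\omega>0$, differentiating (3) gives
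$$-\frac{\partial\psi}{\partial\omega}=\frac{v\,\omega}{(1-v)\,\psi}.$$
By (16), $c_*\sqrt L\le\omega/(1-v)\le\psi/v$. The upper bound shows that $0<-\partial_\omega\psi\le1$, which also gives $\psi\ge\psi_{\rm opt}$. The lower bound and $\psi^2\le vL$ give $-\partial_\omega\log\psi\ge c_*/\sqrt L$. As $\omega/\sqrt L\to0$, we have $v\to1$ and $\omega/(1-v)=(c_*+o(1))\sqrt L$, so $-\partial_\omega\psi=c_*+o(1)$. ∎

**Lemma 3.** *Let $|\xi_0|=\sigma\sqrt n$, $r>0$ and $b\ge0$, and put $\psi=\psi_{\rm pes}(r,rb/\sqrt n)$. Then*
$$\Pr\big(|\xi_0-rG|\le\sqrt n\,\psi+4r\big)\ge\Phi(-b),\qquad\Pr\big(|\xi_0-rG|\le\sqrt n\,\psi\big)\le e^{-b^2/2}.$$

*Proof.* Let $v$ be given by (3), and let $\nu$ be the law of $z=(1-v)\xi_0/r+\sqrt v\,G$. The variable $|\xi_0-rz|$ has second moment $n\psi^2$ and variance at most $r^2$. So it is at most $\sqrt n\psi+2r$ with probability at least $3/4$.

The log-density is
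$$\log\frac{d\nu}{d\gamma_n}(z)=\tfrac12\big(|z|^2-|G|^2-n\log v\big).$$
By (3), its mean is $b^2/2$. Its variance is $n(1-v)^2(v\sigma^2/r^2+\frac12)$, which is at most $b^2$ by (16). So it is at most $b^2/2+2b$ with probability at least $3/4$. Changing measure on the intersection of the two events,
$$\gamma_n\big\{z:|\xi_0-rz|\le\sqrt n\psi+2r\big\}\ge\tfrac12e^{-b^2/2-2b}\ge\Phi(-b-2).$$
Isoperimetry with $s=2$ gives the first claim.

For the second claim, apply Markov's inequality with $\lambda=(1-v)/v$ and
$$\mathbb E\exp\Big(-\frac{\lambda|\xi_0-rG|^2}{2r^2}\Big)=(1+\lambda)^{-n/2}\exp\Big(-\frac{n\lambda\sigma^2}{2r^2(1+\lambda)}\Big).$$
The resulting exponent is $-\frac n{2r^2}[\sigma^2(1-v)^2+r^2(v-1-\log v)]=-b^2/2$. ∎

In the next two proofs we condition on $\xi$ and let $\xi_0=\sigma\sqrt n\,\xi/|\xi|$, with $\xi_0=0$ if $\sigma=0$. With probability at least $1-\delta/2$,
$$|\xi-\xi_0|\le C\sigma\sqrt{\log(1/\delta)}.\tag{17}$$
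For $r(w)>0$, put $u_w=\Sigma^{1/2}(w-w^*)/r(w)$, so that $Y-Xw=\xi-r(w)Zu_w$.

*Proof of Theorem 1.* Let $I=\{w:r(w)>0,\ F(w)<\infty\}$ and $b_w=F(w)/r(w)$. Writing $x=\Sigma^{1/2}g$, the failure of (2) says that
$$\Pr\big(\langle g,u_w\rangle>b_w\text{ for some }w\in I\big)>\delta .$$
By Lemma 3, the ball
$$B_w=\big\{z:|\xi_0-r(w)z|\le\sqrt n\,\psi_{\rm pes}(r(w),F(w)/\sqrt n)+4r(w)\big\}$$
has measure at least $\Phi(-b_w)$. By Theorem 3(b) at level $\delta/2$, with conditional probability at least $1-\delta/2$ some $w\in I$ satisfies
$$\operatorname{dist}(Zu_w,B_w)\le C\big(e(b_w)+\sqrt{\log(1/\delta)}\big).$$
Multiplying by $r(w)$ and using (17) and the triangle inequality proves (4). ∎

*Proof of Theorem 2.* For (a), use the same ball with $F(w)=W$. Theorem 3(a), applied to $T=\{u_w:w\in S\}$ with $b=W/r=W(T)$, bounds the expected distance by $Ce(W/r)$. Concentration and (17) finish the proof.

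For (b), let $N=|S|$ and $b=\sqrt{2\log(2N/\delta)}$. By Lemma 3 and a union bound, with probability at least $1-\delta/2$ every $w\in S$ satisfies
$$|\xi_0-rZu_w|>\sqrt n\,\psi_{\rm pes}(r,rb/\sqrt n).$$
Orthogonality gives $rb\le W+Cr\sqrt{\log(1/\delta)}$. The claim follows from (17) and the monotonicity and Lipschitz property in Lemma 1. ∎

## C Proofs for Section 4

*Proof of Corollary 1.* The lower bound follows from (7) and $\mathbb E|G|\ge\sqrt n-1$. By Lemma 3 with $\sigma=0$ and $r=1$, the centered ball of radius $\sqrt{nv}+4$ has measure at least $\Phi(-W)$. Theorem 3(a) gives the upper bound. ∎

*Proof of Corollary 2.* Replace $S_n$ by a finite subset whose width differs by at most $1$. By Theorem 2(a), with probability tending to one some $w_1\in S_n$ has residual $\rho=Y-Xw_1$ with $|\rho|\le\sqrt n(\psi_{\rm pes}(r,\omega)+o(1))$.

Each residual $Y-Xw$ is the image of $(-\Sigma^{1/2}(w-w^*),\sigma)$ under one $n\times(d+1)$ standard Gaussian matrix. For $w\in S_n$, these vectors have norm $\sqrt L$, and together they have width $W_\Sigma(S_n)$. By the second inequality in (7) and concentration, the convex hull of the residuals contains a centered ball of radius $s=\sqrt n(\omega-\sqrt L-o(1))$ with probability tending to one.

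If $\rho=0$, we are done. Otherwise choose $w_2\in\operatorname{conv}(S_n)$ with residual $-s\rho/|\rho|$, and put $t=|\rho|/(|\rho|+s)$. Then $w=(1-t)w_1+tw_2$ lies in the class, interpolates the data, and has $r(w)\ge(1-2t)r$. This proves the first claim. When $\sigma=0$ and $r=1$, equation (3) gives $e^{-1-\omega^2}\le v\le e^{-\omega^2}$, and the stated special case follows.

For sharpness, take $\Sigma=I_d$, $w^*=0$, and the unit $\ell_1$ ball in dimension $d=\lceil e^{n\omega^2/2}\rceil$. Its shell at radius $1$ consists of the signed basis vectors and has width $(\omega+o(1))\sqrt n$. By Theorem 2(b), concentration and a union bound, with probability tending to one every column of $Z$ has norm between $\sqrt n(\sqrt v-o(1))$ and $\sqrt n(1+\omega+o(1))$.

Suppose that $\|w\|_1\le1$, $Zw=0$ and $|w|=1-t$. Then $\|w\|_\infty\ge|w|^2\ge1-2t$, so the coordinates other than the largest have total mass at most $2t$. Hence
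$$(1-2t)(\sqrt v-o(1))\le2t(1+\omega+o(1)).$$
It follows that $t\ge\sqrt v/(2(2+\omega))-o(1)\ge e^{-\omega^2/2}/(7\omega)-o(1)$. ∎

*Proof of Theorem 4.* Let $\Lambda(\lambda)=\mathbb E_\eta\log\mathbb E_{G_1}e^{-\lambda f(G_1,\eta)}$, which lies in $[-\lambda\mathbb Ef,0]$, and let $P$ be the supremum in (5). Let $\nu_\lambda(\cdot\mid\eta)$ have density proportional to $e^{-\lambda f(\cdot,\eta)}$ with respect to $\gamma_1$. Averaging over $\eta$, write $m(\lambda)$ for its mean loss and
$$\mathcal H(\lambda)=-\lambda m(\lambda)-\Lambda(\lambda)\ge0$$
for its relative entropy. Tilting does not increase the conditional mean of $f$, so dominated convergence shows that $\mathcal H$ is continuous on $[0,\infty)$, with $\mathcal H(0)=0$.

Suppose that $\mathcal H(\lambda)+\epsilon<\kappa^2/2$ for some $\epsilon>0$, and let
$$B=\Big\{z:\frac1n\sum_if(z_i,\eta_i)\le m(\lambda)+\epsilon\Big\}.$$
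Apply the law of large numbers to the loss and the log-density of independent draws $z_i\sim\nu_\lambda(\cdot\mid\eta_i)$. A change of measure shows that, with probability tending to one over $(\eta_i)$,
$$\gamma_n(B)\ge\tfrac12e^{-n(\mathcal H(\lambda)+\epsilon)}\ge\Phi(-W(T_n)).$$
Theorem 3(a) then gives $\inf_{u\in T_n}\operatorname{dist}(Zu,B)=o_P(\sqrt n)$. The map $z\mapsto(1+\frac1n\sum_if(z_i,\eta_i))^{1/2}$ is $O(n^{-1/2})$-Lipschitz. Since $\epsilon$ can be taken arbitrarily small, $\inf_{T_n}\hat L_f\le m(\lambda)+o_P(1)$. Moreover,
$$m(\lambda)=-\frac{\Lambda(\lambda)+\mathcal H(\lambda)}\lambda\le P+\frac{\kappa^2/2-\mathcal H(\lambda)}\lambda .$$
Let $\lambda$ increase to the first point where $\mathcal H=\kappa^2/2$, or to infinity if there is none. In both cases the last term tends to zero, which proves (5).

If $T_n$ is orthonormal, then $\log|T_n|=n\kappa^2/2+o(n)$. For every $\lambda>0$, a union bound and Markov's inequality give
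$$\Pr\Big(\min_{T_n}\hat L_f\le s\;\Big|\;\eta_1,\dots,\eta_n\Big)\le\exp\big(n[\kappa^2/2+\lambda s+\Lambda(\lambda)+o_P(1)]\big).$$
For each $s<P$, some $\lambda$ makes the exponent negative. Hence equality holds in (5). ∎
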